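# On the least number of closed sets of closure operators for triconcepts

Claude

*Autonomous unpublished manuscript*

## Abstract

The triconcepts of a triadic context are the maximal tricliques of a tripartite hypergraph. Ignatov showed that in general they are not the closed sets of a closure operator on all trisets, and proposed to shrink the set system. We prove that shrinking cannot succeed in general if the system is to be strongly accessible, even when polynomially many extra closed sets are allowed.

Let $z$ bound the number of vertices plus the number of triconcepts. We construct tricontexts in which every closure operator, on every strongly accessible system of trisets containing all triconcepts, has $z^{\Omega(\log\log z)}$ closed sets. No complexity assumption is used. The proof needs only a weaker property, concept-accessibility, and for that property we give a matching upper bound. For the whole triset system of a $k\times k\times k$ context, the least number of closed sets is $8^{k-(1+o(1))\sqrt k}$ in the worst case. We prove the corresponding results for every fixed arity $n\ge3$.

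**Keywords:** Triadic Formal Concept Analysis, closure operator, strong accessibility, switching generator, tripartite hypergraph

## 1. Introduction

Many enumeration methods in pattern mining list the fixpoints of a closure operator. The model case is Formal Concept Analysis, where the maximal bicliques of a binary relation arise from a Galois connection (Ganter and Wille, 1999). Boley et al. (2010) extended the method to closure operators defined only on a set system. Their algorithm applies when that system is strongly accessible.

Ternary and $n$-ary relations have their own concept miners (Jäschke et al., 2006; Cerf et al., 2009), and closure operators have been proposed for triadic and multirelational patterns (Trabelsi et al., 2012; Spyropoulou et al., 2014). Ignatov (2016) examined these proposals. His Theorem 4 says that, once two triconcepts overlap in a suitable way, no closure operator on the whole triset system has only triconcepts as values. His Theorem 3 proposes to weed out the offending trisets, the *switching generators*, with the algorithm of Boley et al. in view.

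That impossibility theorem leaves two ways out. One may choose a different set system, and one may accept some closed sets that are not triconcepts and discard them afterwards. Polynomially many extra closed sets would do no harm to output-polynomial enumeration.

In this paper we show that the two ways out fail even in combination. Let $z$ bound the number of vertices plus the number of concepts, and fix an arity $n\ge 3$.

1. There are contexts in which every closure operator on every strongly accessible system of trisets (or their $n$-ary analogues) containing all concepts has $z^{\Omega(\log\log z)}$ closed sets. For $n=2$, at most $z^2$ closed sets always suffice.
2. The lower bound holds for the larger class of *concept-accessible* systems. For this class $z^{O(\log\log z)}$ closed sets always suffice, so the exponent has the right order. We do not prove this upper bound for strongly accessible systems.
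3. If nothing is weeded out and each side has $k$ elements, the least number of closed sets is $2^{nk-(n+o(1))k^{1/(n-1)}}$ in the worst case.

We also give, for fixed arity, the polynomial-time test for contexts with few switching generators that Ignatov asked for.

Section 2 fixes the terminology. Section 3 determines what weeding achieves when no extra closed sets are allowed. The main results are proved in Section 4. Related work is reviewed in Section 5, and Section 6 lists what remains open.

## 2. Polyadic concepts and set systems

### 2.1. Contexts, boxes and concepts

An *$n$-context* $\mathbb K=(K_1,\dots,K_n,Y)$ consists of disjoint non-empty finite sets $K_i$, its *sides*, and a relation $Y\subseteq K_1\times\dots\times K_n$ (Lehmann and Wille, 1995; Voutsadakis, 2002). Put $E=K_1\cup\dots\cup K_n$. We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$. The symbol $\log$ denotes the binary logarithm.

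A *hole* is a set $\{x_1,\dots,x_n\}$ with $x_i\in K_i$ and $(x_1,\dots,x_n)\notin Y$. A *box* is a subset of $E$ containing no hole. For $n=3$ the boxes are the trisets, each written as the union of its components. A set that misses a side is a box. The *concepts* are the inclusion-maximal boxes.

We denote the family of boxes by $\mathcal T$ and the number of concepts by $N$. The *size* of $\mathbb K$ is $|E|+N$. For fixed $n$, the combined length of the context and its list of concepts is polynomial in the size.

Boxes are ordered by inclusion. On boxes meeting every side, this is the same as inclusion of their Cartesian products.

### 2.2. Domains and closure operators

**Definition 1.** A *domain* is a family $\mathcal F\subseteq\mathcal T$ containing all concepts. A *closure operator* on $\mathcal F$ is an extensive, monotone and idempotent map $\sigma:\mathcal F\to\mathcal F$. Its fixpoints are its *closed sets*.

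Every concept $C$ is closed, by maximality. Hence
$$X\subseteq C\iff\sigma(X)\subseteq C\qquad(X\in\mathcal F).\tag{1}$$
Say that $C$ *separates* two sets if it contains exactly one of them. By (1), members of $\mathcal F$ separated by a concept have different closures.

**Definition 2.** A domain $\mathcal F$ is

1. *accessible* if each non-empty $X\in\mathcal F$ has an element $e$ with $X-e\in\mathcal F$;
2. *strongly accessible* (Boley et al., 2010) if $\emptyset\in\mathcal F$ and, whenever $X\subsetneq Z$ are in $\mathcal F$, some $e\in Z\setminus X$ satisfies $X+e\in\mathcal F$;
3. *concept-accessible* if $\emptyset\in\mathcal F$ and the condition in item 2 holds whenever $Z$ is a concept.

Thus in a concept-accessible domain, every concept above the current set can be reached by adding one element at a time.

Let $\kappa(\mathbb K)$ be the least number of closed sets of a closure operator on a concept-accessible domain. Define $\kappa_s(\mathbb K)$ in the same way for strongly accessible domains, and $\kappa_{\mathcal T}(\mathbb K)$ for the single domain $\mathcal T$. Then
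$$N\le\kappa(\mathbb K)\le\kappa_s(\mathbb K)\le\kappa_{\mathcal T}(\mathbb K).$$

## 3. Pitfalls of weeding

For a box $X$, let $\mu(X)$ be the intersection of all concepts containing $X$. This is the usual closure operator generated by a family of sets, restricted to $\mathcal T$.

**Proposition 1.**

1. For a box $X$, we have $v\notin\mu(X)$ if and only if there is a hole $H\ni v$ such that $X\cup(H-v)$ is a box.
2. A fixpoint of $\mu$ is closed under every closure operator on every domain that contains it. In particular, $\kappa_{\mathcal T}(\mathbb K)$ is the number of fixpoints of $\mu$.
3. If $n=2$, then $\kappa_{\mathcal T}(\mathbb K)\le N^2$.

**Proof.** 1. If a concept $C\supseteq X$ misses $v$, then $C+v$ contains a hole $H\ni v$, and $X\cup(H-v)\subseteq C$. Conversely, a concept containing $X\cup(H-v)$ misses $v$.

2. By (1), $X\subseteq\sigma(X)\subseteq\mu(X)$.

3. In a dyadic context, intersections of extents are extents and intersections of intents are intents. So each fixpoint of $\mu$ is the union of an extent and an intent. $\square$

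**Proposition 2.** A domain $\mathcal F$ carries a closure operator whose only closed sets are the concepts if and only if each member of $\mathcal F$ lies in exactly one concept. If $N\ge2$, no such domain is accessible.

**Proof.** If $\sigma(X)$ is a concept, then by (1) it equals every concept containing $X$. Conversely, if each member lies in exactly one concept, the restriction of $\mu$ is a suitable operator. An accessible domain contains $\emptyset$, which lies in all $N$ concepts. $\square$

Following Ignatov (2016, Definition 11), a *switching generator* is a non-empty intersection of two different concepts. Removing only these sets is not always enough.

**Example 1.** In the context of Figure 2 of that paper,
$$Y=\{u_1,u_2\}\times\{(t_1,r_1),(t_2,r_1),(t_1,r_2)\}.$$
The triset $\{u_1,t_1,r_1\}$ lies in the two concepts $\{u_1,u_2,t_1,t_2,r_1\}$ and $\{u_1,u_2,t_1,r_1,r_2\}$. It is not an intersection of concepts, because every concept containing $u_1$ contains $u_2$.

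Ignatov's Theorem 3 must therefore be read as removing every triset that lies in two concepts. By Proposition 2, this gives the largest domain that admits a closure operator without extra closed sets. For $N\ge2$ it does not contain $\emptyset$, so it lacks the accessibility asserted in his Proposition 7. Extra closed sets are thus unavoidable in the setting of Boley et al., and we turn to their number.

## 4. Closure operators for triconcepts

**Theorem 1.** Fix $n\ge3$.

(a) For every sufficiently large $z$ there is an $n$-context of size at most $z$ with
$$\kappa_s(\mathbb K)\ge\kappa(\mathbb K)\ge z^{(\log\log z)/150}.$$

(b) Every $n$-context of size at most $z$ has a concept-accessible domain with at most $z^{7\lceil\log\log z\rceil+12}$ members.

Hence the maximum of $\kappa(\mathbb K)$ over $n$-contexts of size at most $z$ is $z^{\Theta(\log\log z)}$.

### 4.1. The lower bound

We arrange concepts at the nodes of a ternary tree. To reach the concepts at one node, a domain must allow many different augmentations. The concepts further down can accommodate any of the resulting sets, and they force new choices in turn. The numbers of choices at the different levels multiply, while the context stays small.

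Fix $\ell\ge5$, and put $m=4^\ell$ and $M=2^{4m}$. Let $W$ be the set of words of length at most $\ell$ over $\{1,2,3\}$, so that $|W|\le m$. The sides are
$$K_i=W\times\{i\}\times\{1,\dots,M\},\qquad i=1,2,3.$$
Then $|E|\le3mM\le2^{5m}$. The element $(w,i,x)$ has *node* $w$, *class* $(w,i)$ and *label* $x$. Put
$$D(w,x)=\{(w,1,x),(w,2,x),(w,3,x)\},$$
$$U(w)=\{(u,i,y)\in E: ui\text{ is a prefix of }w\}.$$
A word counts as a prefix of itself. For $0\le d\le\ell$, let $b_d=2^{m/2^{d+1}}$.

The first lemma adapts the polynomial construction of superimposed codes by Kautz and Singleton (1964).

**Lemma 1.** For each $w\in W$ of length $d$ there are sets $R(w,x)\subseteq U(w)$, $1\le x\le M$, with the following property. If $A,B\subseteq U(w)$ are disjoint, $|A|\le2^{d+1}$ and $|B|\le b_d$, then at least $2^m$ labels $x$ satisfy
$$A\subseteq R(w,x),\qquad B\cap R(w,x)=\emptyset.$$

**Proof.** Let $q=b_d^2=2^{m/2^d}$ and $s=2^{d+1}$. There are $2^{5m}$ polynomials over $\mathbb F_q$ of degree less than $5\cdot2^d$. Assign distinct ones $f_e$ to the elements $e\in E$. For $\alpha\in\mathbb F_q$ and $Z\subseteq\mathbb F_q$ with $|Z|\le s$, consider the set
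$$\{e\in U(w):f_e(\alpha)\in Z\}.$$
There are at most $q^{s+1}\le2^{3m}$ pairs $(\alpha,Z)$. Distribute the $M$ labels among them so that each pair receives at least $2^m$, and let $R(w,x)$ be the set belonging to the pair of $x$.

Since $\ell\ge5$, we have $b_d\ge2^{2^{\ell-1}}\ge10\cdot4^\ell$. The number of $\alpha$ with $f_a(\alpha)=f_b(\alpha)$ for some $a\in A$ and $b\in B$ is therefore less than
$$2^{d+1}\cdot b_d\cdot5\cdot2^d=10\cdot4^db_d\le q.$$
Take any other $\alpha$, and $Z=\{f_a(\alpha):a\in A\}$. All labels of this pair have the required property. $\square$

Two elements $(u,i,x)$ and $(w,j,y)$ with $i\ne j$ are *compatible* if one of the following holds:

- $u=w$ and $x=y$;
- $ui$ is a prefix of $w$;
- $wj$ is a prefix of $u$.

Otherwise they *conflict*. Define the tricontext $\mathbb K_\ell$ by declaring a triple with one element in each side to be a hole exactly when

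- **(H1)** it contains a conflicting pair, or
- **(H2)** it consists of two elements of some $D(w,x)$ and one element of $U(w)\setminus R(w,x)$.

**Lemma 2.** Every set $C(w,x)=D(w,x)\cup R(w,x)$ is a concept of $\mathbb K_\ell$.

**Proof.** Any two elements of $D(w,x)\cup U(w)$ in different sides are compatible, so $C(w,x)$ contains no hole of type (H1). The set $U(w)$ meets only one class at each proper prefix of $w$, and no other class. Hence two elements of $C(w,x)$ with the same node and different sides belong to $D(w,x)$. As $C(w,x)$ avoids $U(w)\setminus R(w,x)$, it contains no hole of type (H2).

For maximality, let $v=(u,i,y)\notin C(w,x)$, and let $p,p'$ be the two elements of $D(w,x)$ outside $K_i$. If $v\in U(w)$, then $\{v,p,p'\}$ is a hole by (H2). Otherwise $ui$ is not a prefix of $w$, and $(u,y)\ne(w,x)$. So $v$ is compatible with $(w,j,x)$ only if $wj$ is a prefix of $u$. This holds for at most one $j$, and $\{v,p,p'\}$ is a hole by (H1). $\square$

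The context has further concepts, which must be counted too.

**Lemma 3.** The size of $\mathbb K_\ell$ is at most $2^{8m}$.

**Proof.** A concept missing $K_i$ equals $E\setminus K_i$, so at most three concepts miss a side. Let $C$ be a concept meeting all sides. By (H1) it contains no conflicting pair.

Call a node *split* if $C$ meets at least two of its classes. All elements of $C$ at a split node have the same label, since otherwise two of them in different sides would conflict.

There is at most one split node. Indeed, suppose that $u\ne w$ are split and $|u|\le|w|$. Choose a class $(u,i)$ met by $C$ such that $ui$ is not a prefix of $w$. Then choose a class $(w,j)$ met by $C$ with $j\ne i$. The word $wj$ is too long to be a prefix of $u$, so elements of these two classes conflict.

Define the *type* of $C$ to be the set of classes it meets, together with the label at the split node if there is one. Let $C$ and $C'$ have the same type. They then have the same elements at the split node. We check that $C\cup C'$ is a box.

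- A conflict between different nodes depends only on the classes, so it would already occur in $C$.
- Two elements with the same node and different sides lie at the split node. They belong to both $C$ and $C'$, and so do not conflict.
- For the same reason, a hole of type (H2) in $C\cup C'$ would have two elements in $C\cap C'$. It would then lie in $C$ or in $C'$.

By maximality, $C=C'$. There are at most $3m$ classes, so $N\le3+2^{3m}M=3+2^{7m}$. Together with $|E|\le2^{5m}$, this proves the lemma. $\square$

**Lemma 4.** Let $\mathcal F\subseteq2^E$ contain $\emptyset$. Suppose that whenever $X\in\mathcal F$ and $X\subsetneq C(w,x)$, some $e\in C(w,x)\setminus X$ satisfies $X+e\in\mathcal F$. Then $\mathcal F$ has at least $2^{m(\ell-1)/2}$ members, any two of which are separated by some $C(w,x)$.

**Proof.** Write $\operatorname{Aug}(X)=\{e\notin X:X+e\in\mathcal F\}$. Let $|w|=d$, and let $X\in\mathcal F$ satisfy $X\subseteq U(w)$ and $|X|\le2^{d+1}$. We claim that at least one of the following holds:

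- **(i)** $|\operatorname{Aug}(X)\cap U(w)|\ge b_d$;
- **(ii)** $\operatorname{Aug}(X)$ contains at least $2^m$ elements with node $w$.

If (i) fails, apply Lemma 1 with $A=X$ and $B=\operatorname{Aug}(X)\cap U(w)$. For at least $2^m$ labels $x$, we have $X\subsetneq C(w,x)$ and $R(w,x)\cap\operatorname{Aug}(X)=\emptyset$. By hypothesis, $\operatorname{Aug}(X)$ meets $D(w,x)$ for each of these labels. The sets $D(w,x)$ are disjoint, so (ii) holds.

We now grow a random member $X$ of $\mathcal F$, starting from $X=\emptyset$ and the empty word $w$. There are phases $d=0,\dots,\ell-1$. At the start of phase $d$ we have
$$|w|=d,\qquad X\subseteq U(w),\qquad|X|\le2^d-1.$$
The phase consists of at most $2^d$ steps of the following form.

- If (i) holds, add a uniformly random element of $\operatorname{Aug}(X)\cap U(w)$.
- Otherwise add a uniformly random element $(w,i,x)$ of $\operatorname{Aug}(X)$ with node $w$, replace $w$ by $wi$, and end the phase.

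After $2^d$ steps of the first kind, replace $w$ by $w1$ and end the phase. The set $U(wi)$ is the union of $U(w)$ and the class $(w,i)$, so the invariant is preserved.

Given the earlier phases, each possible course of phase $d$ has probability at most
$$\max\{b_d^{-2^d},\,2^{-m}\}=2^{-m/2}.$$
A run is determined by its sequence of added elements. Hence at least $2^{m\ell/2}$ different sequences occur.

A final set has fewer than $2^\ell$ elements, so it arises from at most $(2^\ell)!\le2^{\ell2^\ell}$ sequences. There are $3^\ell$ words of length $\ell$, and $2\ell+\ell2^\ell\le m/2$. So for one such word $w$, at least $2^{m(\ell-1)/2}$ different final sets lie in $U(w)$.

Let $X,X'$ be two of them, say with $e\in X'\setminus X$. Lemma 1 with $A=X$ and $B=\{e\}$ gives a concept $C(w,x)$ that contains $X$ and misses $e$. $\square$

**Proof of Theorem 1(a).** For $n=3$, every concept-accessible domain of $\mathbb K_\ell$ satisfies the hypothesis of Lemma 4, by Lemma 2. By (1), every closure operator on it has at least $2^{m(\ell-1)/2}$ closed sets.

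For $n>3$, add $n-3$ one-element sides with union $\Omega$, and replace each hole $H$ by $H\cup\Omega$. The concepts containing $\Omega$ are the sets $C\cup\Omega$ with $C$ a concept of $\mathbb K_\ell$. There are at most $n-3$ other concepts, so the size is at most $2^{8m}+2n$.

Let $\mathcal F'$ be a concept-accessible domain of this context. Then $\{X\setminus\Omega:X\in\mathcal F'\}$ satisfies the hypothesis of Lemma 4: augment $X$ inside $C(w,x)\cup\Omega$ until the first element outside $\Omega$ is added. The sets given by Lemma 4 lift to members of $\mathcal F'$ separated by the concepts $C(w,x)\cup\Omega$. The same lower bound follows.

Given a large $z$, take the largest $\ell$ with $2^{9m}\le z$. The context has size at most $z$. Moreover $m>(\log z)/36$ and $\ell=(\log m)/2$, so
$$\frac{m(\ell-1)}2\ge\Big(\frac1{144}-o(1)\Big)\log z\,\log\log z.\qquad\square$$

**Corollary 1.** Consider an algorithm that finds the triconcepts of each tricontext by listing all closed sets of a closure operator on a strongly accessible domain. Its running time is not polynomial in the combined length of the context and its triconcepts. This holds even if choosing the domain and the operator, testing membership and computing closures cost nothing.

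Plain accessibility would not suffice in Theorem 1(a). One maximal chain below each concept gives an accessible domain with at most $N|E|+1$ members.

### 4.2. The upper bound

Fix a context of size at most $z$; note that $z\ge4$. A member $Z$ of a family $\mathcal P$ is *open in $\mathcal P$* if every concept $C\supsetneq Z$ has an element $e\notin Z$ with $Z+e\in\mathcal P$. An open set stays open when $\mathcal P$ is enlarged.

For $U\subseteq E$, a box $Z$ is *$U$-finished* if some concept $C\supseteq Z$ satisfies $C\cap U\subseteq Z$.

**Definition 3.** Let $X$ be a box and $U\subseteq E$. A *route from $X$ through $U$* is a family $\mathcal P$ of boxes between $X$ and $X\cup U$ such that $X\in\mathcal P$ and every member is open in $\mathcal P$ or $U$-finished. Its $U$-finished members are its *outcomes*.

Every outcome equals $X\cup(C\cap U)$ for some concept $C\supseteq X$. So there are at most $z$ outcomes.

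Let $T(u)$ be the least integer such that, for every box $X$ and every $U$ with $|U|\le u$, some route from $X$ through $U$ has at most $T(u)$ members. The family of all boxes between $X$ and $X\cup U$ is a route. Hence $T(u)\le2^u$.

**Lemma 5.** Let $u\ge1$, $\lambda=2\ln z$ and $r=\lceil\sqrt{u\lambda}\,\rceil$. Then $T(u)\le z^7T(r)$.

**Proof.** Fix $X$ and $U$ with $1\le|U|\le u$; the case $U=\emptyset$ is trivial. We first choose a sample, by the standard argument for $\varepsilon$-nets (Haussler and Welzl, 1987). A given subset of $U$ with at least $r$ elements is missed by $r$ independent uniform draws with probability at most $e^{-r^2/u}\le z^{-2}$. There are fewer than $z^2$ ordered pairs of concepts. Hence some $S\subseteq U$ with $|S|\le r$ satisfies, for all concepts $C,C'$,
$$C\cap S\subseteq C'\ \Longrightarrow\ |(C\setminus C')\cap U|\le r-1.\tag{2}$$

The *anchors* are $X$ and the boxes $X\cup(C\cap C'\cap U)$, where $C,C'\supseteq X$ are concepts. There are at most $z^2$ anchors, and we put them all into $\mathcal P$. To *call* $(Z,V)$, where $V\subseteq U$ and $|V|\le r$, means to add to $\mathcal P$ a route from $Z$ through $V$ with at most $T(r)$ members.

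*First calls.* For every anchor $A$ and every $e\in U\setminus A$ such that $A+e$ is a box, call $(A+e,S)$. This makes at most $z^3$ calls. All these boxes $A+e$ are now in $\mathcal P$, so every anchor is open or $U$-finished.

*Later calls.* Let $B$ be an outcome of a first call. Fix a concept $C\supseteq B$ with $C\cap S\subseteq B$. List $C\cap U$ as $c_1,\dots,c_p$, and put $I_t=\{c_1,\dots,c_t\}$. For $0\le t\le p$, a *$t$-state* of $B$ is a box
$$Z=B\cup(C'\cap I_t),\qquad\text{where } C'\supseteq B\text{ is a concept}.$$
The only $0$-state is $B$. Every $p$-state is an anchor, because $X\subseteq B\subseteq(X\cup U)\cap C\cap C'$.

For each $t<p$ and each $t$-state $Z$, put $V=I_{t+1}\setminus Z$. With $C'$ as above,
$$V\subseteq\big((C\setminus C')\cap U\big)+c_{t+1}.$$
Since $C\cap S\subseteq B\subseteq C'$, (2) gives $|V|\le r$. Call $(Z,V)$. Each outcome of this call has the form
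$$Z\cup(C''\cap V)=B\cup(C''\cap I_{t+1})$$
for a concept $C''\supseteq Z$. It is therefore a $(t+1)$-state of $B$.

*Verification.* For $t<p$, a $t$-state belongs to the route of its own call, so it is open or is also a $(t+1)$-state. By downward induction on $t$, every state is open or an anchor. Every set added by a call is open or an outcome, and every outcome is a state. Hence every member of $\mathcal P$ is open or $U$-finished, and $\mathcal P$ is a route from $X$ through $U$.

There are at most $z^4$ sets $B$, and each gives at most $z^2$ later calls. Thus
$$|\mathcal P|\le z^2+(z^3+z^6)T(r)\le z^7T(r).\qquad\square$$

**Proof of Theorem 1(b).** Put $u_0=\lfloor z\rfloor$ and $u_{j+1}=\lceil\sqrt{u_j\lambda}\,\rceil\le2\sqrt{u_j\lambda}$. Then
$$\frac{u_{j+1}}{4\lambda}\le\sqrt{\frac{u_j}{4\lambda}}.$$
For $J=\lceil\log\log z\rceil$ this gives $u_J\le8\lambda$, and so $T(u_J)\le2^{16\ln z}\le z^{12}$. By Lemma 5, some route $\mathcal P$ from $\emptyset$ through $E$ has at most $z^{7J+12}$ members.

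An $E$-finished box is a concept, and a concept is vacuously open. So all members of $\mathcal P$ are open. Starting from $\emptyset$ we can then reach any concept inside $\mathcal P$, and $\mathcal P$ is a concept-accessible domain. The identity is a closure operator on it, so $\kappa(\mathbb K)\le|\mathcal P|$. $\square$

This construction uses the list of concepts. It shows that a small domain exists, but it is not a method for finding the concepts.

### 4.3. The whole triset system

By Proposition 1, each fixpoint of $\mu$ other than a concept must be weeded out or accepted as an extra closed set. For the power context with sides of size $k$, Ignatov (2016, Theorems 5 and 6) counts $(n+1)^k-n^k$ switching generators. In the worst case the number of fixpoints of $\mu$ is far larger.

**Theorem 2.** Fix $n\ge3$. As $k\to\infty$, the maximum of $\log\kappa_{\mathcal T}(\mathbb K)$ over $n$-contexts with all sides of size $k$ is
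$$nk-nk^{1/(n-1)}+O\big(k^{1/(2n-2)}\log k\big).$$

The upper bound uses short fingerprints, in the manner of the container method (Kleitman and Winston, 1982; Balogh et al., 2015; Saxton and Thomason, 2015).

**Proof.** Put $s=k^{1/(n-1)}$ and $\theta=\lceil\sqrt s\,\rceil$. Implied constants depend only on $n$.

*Lower bound.* Choose $S_i\subseteq K_i$ of size $\lceil s\rceil$, and let $S=\bigcup_iS_i$. To the elements $v\in K_i\setminus S_i$ assign distinct sets $Q_v$, each consisting of one element of every $S_j$ with $j\ne i$. Let the holes be the sets $Q_v+v$.

Every $X\subseteq E\setminus S$ is a box, and so is $X\cup Q_v$ for $v\notin X\cup S$. By Proposition 1, $\mu(X)\setminus S=X$. Hence $\mu$ has at least $2^{nk-n\lceil s\rceil}$ fixpoints.

*Upper bound.* Fix any context, and let $X$ be a fixpoint of $\mu$. Call $P\subseteq E$ *addable* if $X\cup P$ is a box. Subsets of addable sets are addable. By Proposition 1,
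$$v\notin X\iff H-v\text{ is addable for some hole }H\ni v.\tag{3}$$

*Step 1: a small set $R$.* Start with $R=\emptyset$. In one round, look for an addable $P$ with $|P|<n$ and $\theta$ holes $H\supseteq P$ whose remainders $H\setminus P$ are disjoint from each other and from $R$. Take the first such family of holes in a fixed order, and add its remainders to $R$. Stop when no round is possible, or after $g=2^{n+1}n\theta$ rounds.

The sequence of chosen sets $P$ determines all the remainders and $R$. There are $2^{O(\theta\log k)}$ possible sequences, and $|R|\le n\theta g=O(s)$.

No remainder is contained in $X$. So the number of sets $X$ for which all $g$ rounds take place is at most
$$2^{O(\theta\log k)}\,2^{nk}(1-2^{-n})^{\theta g}\le2^{nk-2ns+O(\theta\log k)}.$$
From now on we assume that the process stopped because no round was possible.

For any $P$ with $|P|<n$, choose by a fixed rule a maximal family of disjoint remainders $H\setminus P$ avoiding $R$, where $H\supseteq P$ is a hole. Let $L(P)$ be its union if it has fewer than $\theta$ members, and let $L(P)=\emptyset$ otherwise. Then $|L(P)|<n\theta$. If $P$ is addable, $L(P)$ meets every such remainder that avoids $R$.

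Let $\mathcal Q$ consist of the sets of size at most $n-1$ obtained from a subset of $R$ by one or more moves $P\mapsto P+w$ with $w\in L(P)$. Put $R^*=R\cup\bigcup\mathcal Q$. Both $\mathcal Q$ and $R^*$ depend only on $R$, and both have size $O(s^{n-2}\theta)$.

We claim that, for $v\notin R^*$, every hole $H$ witnessing (3) satisfies
$$H-v\subseteq R\quad\text{or}\quad H-v\in\mathcal Q.\tag{4}$$
Start with $P=H\cap R$. While $P\subsetneq H-v$, the set $P$ is addable, so there is $w\in L(P)\cap(H\setminus P)$. Then $P+w\in\mathcal Q$, and hence $w\ne v$. Replace $P$ by $P+w$ and continue. The process ends at $H-v$, which proves (4).

*Step 2: a set $Z$ known to avoid $X$.* For $P\subseteq R$ with $|P|=n-2$, put
$$\Gamma(P)=\{c\in R:P\cup\{c,b\}\text{ is a hole for some }b\in X\setminus R\}.$$
If $P$ is addable, then $\Gamma(P)\cap X=\emptyset$. Start with $Z=\emptyset$. While some addable $P$ has $|\Gamma(P)\setminus Z|\ge\theta$, add $\Gamma(P)$ to $Z$. This happens at most $|R|/\theta=O(\theta)$ times. So $Z\subseteq R\setminus X$ is determined by $R$, by $X\setminus R$, and by $O(\theta\log k)$ further bits.

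Let $\Delta=a\theta\log k$, where $a$ is a large constant. We take $k$ so large that $\Delta<s$.

*Case 1: $|Z|\ge n(s-\Delta)$.* Specify $R$, then $X\setminus R$, then $Z$, and finally $X\cap(R\setminus Z)$. The number of such sets $X$ is at most
$$2^{nk-ns+n\Delta+O(\theta\log k)}.$$

*Case 2: $|Z|<n(s-\Delta)$.* Choose $i$ with $|Z\cap K_i|$ largest. Call a set *crossing* if it consists of one element of each side other than $K_i$. By the inequality of arithmetic and geometric means, $Z$ has at most
$$(s-\Delta)^{n-1}\le k-\Delta s^{n-2}$$
crossing subsets. Record the following data.

1. The set $X\setminus K_i$, using $(n-1)k$ bits.
2. Which crossing subsets of $Z$ are addable, using at most $k-\Delta s^{n-2}$ bits.
3. The index $i$, the sets $R$, $Z$ and $X\cap R^*$, and which members of $\mathcal Q$ and which subsets of $R$ of size at most $n-2$ are addable.
4. All pairs $(P,c)$ with $P\subseteq R$ addable, $|P|=n-2$ and $c\in\Gamma(P)\setminus Z$.

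By the choice of $Z$, item 4 lists at most $\theta|R|^{n-2}$ pairs. So items 3 and 4 take $O(\theta s^{n-2}\log k)$ bits, with a constant independent of $a$.

These data determine which crossing sets $Q\subseteq R$ are addable. Item 2 covers $Q\subseteq Z$, and item 3 covers the case where a proper subset of $Q$ is not addable. In the remaining case, $Q$ fails to be addable exactly when $Q+b$ is a hole for some $b\in X$. For $b\in R$, this is seen from item 3. For $b\notin R$, pick $c\in Q\setminus Z$; such a $b$ exists exactly when $(Q-c,c)$ appears in item 4.

Now (3) and (4) determine $X\cap(K_i\setminus R^*)$, and the rest of $X$ has been recorded. For large $a$ and $k$, the total number of bits is
$$nk-\Delta s^{n-2}+O(\theta s^{n-2}\log k)\le nk-\theta s^{n-2}\log k\le nk-ns,$$
where the last inequality uses $n\ge3$.

Adding the counts from Step 1 and the two cases gives $2^{nk-ns+O(\theta\log k)}$. $\square$

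A concept is determined by $n-1$ of its components, so $N\le2^{(n-1)k}$. In the extremal contexts, almost all closed sets are therefore not concepts.

### 4.4. Contexts with few switching generators

Ignatov (2016, Section 6) asks for a polynomial-time test of whether a context has no switching generators, or only polynomially many. His example of a context without them is the diagonal relation. In keeping with it, we count the switching generators whose Cartesian product is non-empty, and call them *proper*.

**Proposition 3.** Fix $n\ge2$. Given an $n$-context and an integer $t\ge0$, one can decide in time polynomial in $|E|+t$ whether there are at most $t$ proper switching generators.

**Proof.** Let $p$ be their number. At most $n$ concepts miss a side. Among the others, at most $|Y|$ share no tuple of $Y$ with another concept.

For any remaining concept $C$, choose a concept $D\ne C$ such that $C\cap D$ is proper and inclusion-maximal among such intersections. Choose $v\in C\setminus D$. Then $C$ is the only concept containing $(C\cap D)+v$. Hence
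$$N\le n+|Y|+p|E|.$$

The concepts are the complements of the minimal transversals of the hypergraph of holes. For hypergraphs of bounded edge size, one can list $j$ minimal transversals, or all of them if there are fewer, in time polynomial in $j$ and the input length (Eiter and Gottlob, 1995). Use $j=n+|Y|+t|E|+1$. If $j$ concepts are found, then $p>t$. Otherwise all concepts are known, and we compute their pairwise intersections. $\square$

## 5. Related work

The closest work is Ignatov (2016), which introduced switching generators and weeding. Its impossibility theorem concerns the domain $\mathcal T$ and allows no extra closed sets. Theorem 1(a) covers all strongly accessible domains and rules out any polynomial allowance. Theorem 2 measures the allowance needed on $\mathcal T$ itself. The local description of $\mu$ in Proposition 1 is a hypergraph counterpart of the closure through compatible entities of Spyropoulou et al. (2014).

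Boley et al. (2010) identified strong accessibility as the condition under which their divide-and-conquer algorithm lists closed sets correctly. They also showed that the listing problem is intractable for merely accessible systems. Other methods list only the maximal members of a strongly accessible system (Conte et al., 2019). Corollary 1 does not apply to them, nor to the transversal algorithm of Eiter and Gottlob (1995), which lists triconcepts in incremental polynomial time. The obstacle we prove is thus specific to the use of closure operators.

For minimal transversals of hypergraphs with edges of size at most four, Mary (2026) excludes polynomial delay under the Strong Exponential Time Hypothesis. That result is conditional and applies to all algorithms. Ours is unconditional and superpolynomial, and applies to one class of methods. The maximum number of triconcepts, as opposed to their intersections, is studied by Bazin et al. (2018).

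Counting the members of a set system along a tree of forced augmentations, as in Lemma 4, also occurs in Frankl et al. (2021), for a different exchange property. A recursion over $O(\log\log|E|)$ scales is used by Kush (2026) to construct small set systems for a different problem about chains.

## 6. Conclusion

For binary relations, one closure operator on all boxes yields the concepts with at most a quadratic number of closed sets. For every fixed arity $n\ge3$, no choice of strongly accessible domain and closure operator gives a polynomial bound for all contexts. On concept-accessible domains the worst case is $z^{\Theta(\log\log z)}$.

Two questions remain. First, our upper bound does not give strongly accessible domains, so the worst case of $\kappa_s$ may be larger; we do not know whether it is quasi-polynomial in $z$. Second, we do not know whether domains of the size in Theorem 1(b) can be chosen so that membership is decidable in time polynomial in the context alone.
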